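\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\title{The Price of Locality in Approximating\\ Stiffness Matrices by Graph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand\R{\mathbb{R}}
\newcommand\one{\mathbf{1}}
\newcommand\tr{\operatorname{tr}}
\newtheorem{assumption}{Assumption}

\begin{document}
\maketitle

\begin{abstract}
Support preconditioners for finite element systems replace each element matrix by a small graph Laplacian. We ask how much better one could do with a Laplacian that is fitted to the assembled matrix and may join any two of the $n$ nodes. For positive semidefinite element matrices of bounded size with zero row sums, the gain in condition number is $O(\log n)$, whatever the mesh and the conductivity. This order is attained for Poisson's equation in a triangle. For straight-sided Lagrange triangles of fixed degree with elementwise constant conductivity, an explicit formula applied to each element separately comes within $O(\log n)$ of the global optimum. For tetrahedra no such formula exists. We also treat matrices with no element structure. If some Laplacian approximates such a matrix with condition number at most $\kappa$, where $2\le\kappa\le n$, then one with no fill achieves $\exp(O(\sqrt{\log n\log\kappa}))$. This is sharp up to constants when $\kappa$ is at most a small power of $n$.
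\end{abstract}

\section{Introduction}
A stiffness matrix $K$ that is spectrally close to a graph Laplacian can be handed to a fast Laplacian solver. Boman, Hendrickson and Vavasis \cite{BHV} showed that scalar elliptic problems on well-shaped meshes have this property. They replace each element by a weighted star on its nodes, and the worst element determines their bound on the condition number.

The assembled matrix can be much better than its elements. For Poisson's equation with linear elements, a planar Delaunay mesh gives every interior edge a nonnegative weight even if some triangles are nearly flat (see \cite{BS}). Moreover, a preconditioner need not respect the mesh, since it may join nodes that share no element. Let $\kappa_*(K)$ be the least condition number attainable by any Laplacian on the $n$ nodes. Our question is how close to $\kappa_*(K)$ a local construction can come.

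Our main result is that, for elements of bounded size, the loss is $\Theta(\log n)$ in the worst case. The upper bound is proved in Sections~\ref{sec:path}--\ref{sec:choose}. It yields a converse to \cite{BHV}: for linear elements with Neumann conditions, a good Laplacian approximation exists only if the elements are good on average. Section~\ref{sec:tri} makes the construction explicit for triangles. Section~\ref{sec:lower} shows that the logarithm is necessary and that tetrahedra cannot be treated one at a time. In Section~\ref{sec:general} we keep only the sparsity pattern and discard the elements. When $\kappa_*(K)$ is at most a sufficiently large constant, the worst loss from forbidding fill is then $\exp(\Theta(\sqrt{\log n}))$. This exceeds every power of $\log n$ and is smaller than every power of $n$.

Optimizing the approximation of a single element has been studied before. Haase et al.\ \cite{HLRS} did so for use in algebraic multigrid, and Avron et al.\ \cite{ACST} compute an approximation that is optimal for each element up to a factor depending on its size. Their guarantee is relative to other approximations of the same element. Ours is relative to all Laplacian approximations of the assembled matrix. Jambulapati et al.\ \cite{JLM} compute a nearly optimal global approximation by a randomized search over all $\binom n2$ edges, in time $n^2\kappa_*^2$ up to logarithmic factors. They do not address which edges are needed. We know of no earlier bound of the present kind comparing the local and global optima.

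Our proofs borrow two ideas. The first, due to Beurling and Deny \cite{BD}, is that contracting the nodal values cannot increase the energy of a Laplacian. The second comes from the volume-respecting embeddings of Feige \cite{Feige}, Rao \cite{Rao} and Lee \cite{Lee}, which superpose maps at many scales so that every small set of points becomes a fat simplex. The functions in Lemma~\ref{lem:main} are a one-dimensional version of that construction, and ignoring all but $O(\log n)$ scales at each place is a standard device in that subject.

\section{Support theory}
For symmetric positive semidefinite (SPSD) matrices $A$ and $B$, the \emph{support number} $\sigma(A,B)$ is the least $\tau$ with $A\preceq\tau B$, and $\kappa(A,B)=\sigma(A,B)\sigma(B,A)$; see \cite{BH}. We write $A[x]=x^TAx$ for a vector $x$ and $A[X]=\tr(X^TAX)$ for a matrix $X$. The rows $X_i$ are regarded as points, and $X_e=X_i-X_j$ for a pair $e=ij$. Unmarked norms are Euclidean, and $\one_S$ is the indicator vector of $S$.

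A \emph{Laplacian} is a symmetric matrix $L$ with $L[x]=\sum_e w_ex_e^2$ and all $w_e\ge0$. Then $L[X]=\sum_ew_e\|X_e\|^2$. It is a Laplacian \emph{on} the graph $G$ if $w_e=0$ for $e\notin G$. Define
\[
\kappa_*(K)=\inf_{L}\kappa(K,L),\qquad \kappa_G(K)=\inf_{L\text{ on }G}\kappa(K,L),
\]
where $L$ ranges over Laplacians. Finite infima are attained, by compactness. A Schur complement of a Laplacian is a Laplacian, so auxiliary nodes would not decrease $\kappa_*$.

The first lemma supplies our local building blocks. Let $A$ be an $l\times l$ SPSD matrix with $A\one=0$. For an ordering $\pi=(i_1,\ldots,i_l)$ of the indices, put $S_a=\{i_1,\ldots,i_a\}$ and define the \emph{path Laplacian} $P_\pi(A)$ by
\[
P_\pi(A)[u]=\sum_{a=1}^{l-1}A[\one_{S_a}]\,(u_{i_a}-u_{i_{a+1}})^2 .
\]

\begin{lemma}\label{lem:path}
For every ordering $\pi$, $A\preceq(l-1)P_\pi(A)$.
\end{lemma}
\begin{proof}
Write $u=u_{i_l}\one+\sum_a(u_{i_a}-u_{i_{a+1}})\one_{S_a}$. Apply the triangle inequality for the seminorm $A[\cdot]^{1/2}$ and then the Cauchy--Schwarz inequality.
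\end{proof}

The second lemma is an instance of semidefinite duality.

\begin{lemma}\label{lem:dual}
Let $K$ be SPSD. Suppose $K[Y]\le\Gamma K[X]$ whenever $\|Y_e\|\le\|X_e\|$ for all $e\in G$. Then $\kappa_G(K)\le\Gamma$.
\end{lemma}
\begin{proof}
Consider the convex cone of pairs $(L-A,\,L+B)$, where $L$ is a Laplacian on $G$ and $A,B$ are SPSD. It is closed, because a bound on the pair bounds $L$, $B$ and $A$. We must show that it contains $(K,\Gamma K)$. If not, there are symmetric $Z_1,Z_2$ with $\tr(Z_1K)>\Gamma\tr(Z_2K)$ and
\[
\tr Z_1(L-A)\le\tr Z_2(L+B)\quad\text{for all }L,A,B.
\]
Varying $A$ and $B$ shows that $Z_1=YY^T$ and $Z_2=XX^T$ for some $X,Y$. Varying $L$ shows that $\|Y_e\|\le\|X_e\|$ on $G$. This contradicts the hypothesis.
\end{proof}

\section{Finite element matrices and assumptions}
There are $m$ elements, each with $l$ local nodes, and $n\ge2$ global nodes. Each element has a map from its local nodes to the global nodes, which need not be injective. For $x\in\R^n$, let $x^t\in\R^l$ be the vector of values seen by element $t$. The \emph{assembly} of $l\times l$ matrices $K_1,\ldots,K_m$ is the symmetric matrix $K$ with
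\[
K[x]=\sum_{t=1}^mK_t[x^t].
\]
The \emph{mesh graph} joins two nodes when they share an element.

\begin{assumption}\label{as:psd}
Every $K_t$ is SPSD and satisfies $K_t\one=0$.
\end{assumption}

This holds for nodal discretizations of $\nabla\cdot(\theta\nabla u)=-f$ with exact integration or positive quadrature weights. The conductivity $\theta$ may be a positive scalar or a positive definite tensor.

If there are Dirichlet nodes, we merge them into one node, the \emph{ground}. Deleting its row and column gives the usual stiffness matrix. The deletion changes no support number, because all our forms are invariant under adding a constant to $x$. It turns Laplacians into the diagonally dominant matrices with nonpositive off-diagonal entries, which are the approximations used in \cite{BHV}. If there are no Dirichlet nodes, every symmetric diagonally dominant $L$ with $\kappa(K,L)<\infty$ annihilates $\one$ and is therefore a Laplacian.

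The next assumption is used only for the explicit formula in higher degree.

\begin{assumption}\label{as:tri}
The elements are straight-sided triangles of degree $p$ with equally spaced Lagrange nodes. The conductivity is constant on each element, and the integration is exact.
\end{assumption}

Throughout, $C$ denotes an absolute constant that may change from line to line, and
\[
\lambda=4\ln(49n).
\]

\section{The matrix approximation}
The main theorem says that any Laplacian dominating $K$ can be traded for local ones.

\begin{theorem}\label{thm:main}
Let Assumption~$\ref{as:psd}$ hold, and let $L$ be any Laplacian with $K\preceq L$. There are $l\times l$ Laplacians $\bar K_t\succeq K_t$ whose assembly satisfies
\[
K\preceq\bar K\preceq 2l^5\lambda\,L .
\]
In particular, $\kappa_G(K)\le2l^5\lambda\,\kappa_*(K)$ for the mesh graph $G$.
\end{theorem}

The factor $2l^5\lambda$ is unaffected by the shapes and sizes of the elements, by the number of elements meeting at a node, and by the contrast or anisotropy of $\theta$.

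For triangles, $\bar K_t$ can be read off from $K_t$ without knowing $L$.

\begin{theorem}\label{thm:tri}
Let Assumption~$\ref{as:psd}$ hold.
\begin{itemize}
\item[(a)] Suppose $l=3$. Number the nodes of element $t$ so that the diagonal entries of $K_t$ are $d_1\le d_2\le d_3$, and set
\begin{equation}\label{eq:star}
\bar K_t[u]=d_1(u_1-u_3)^2+d_2(u_2-u_3)^2 .
\end{equation}
Then $K\preceq2\bar K$, and $\bar K\preceq3\lambda L$ for every Laplacian $L\succeq K$. Hence $\kappa(K,\bar K)\le6\lambda\,\kappa_*(K)$.
\item[(b)] Suppose Assumption~$\ref{as:tri}$ holds. Let $\bar K_t$ be the Laplacian with weights
\begin{equation}\label{eq:cut}
w_{ij}=\min\{K_t[\one_S]: i\in S,\ j\notin S\}.
\end{equation}
Then $\kappa(K,\bar K)\le c_p\lambda\,\kappa_*(K)$, where $c_p$ depends only on $p$.
\end{itemize}
\end{theorem}

Thus, for $l=3$, the Laplacians that dominate $K$ have a least member up to a factor $O(\log n)$. For scalar conductivity, \eqref{eq:star} is a star centered at the largest angle. It is known that triangles without large angles can be approximated well; \cite{BHV} attributes this to Phillips and Miller and to Wang and Sarin. What is new in (a) is the guarantee on meshes that do have large angles.

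The third theorem shows that the first two cannot be improved in their dependence on $n$ or on the dimension.

\begin{theorem}\label{thm:lower}
Consider linear elements with $\theta\equiv1$.
\begin{itemize}
\item[(a)] For each $k\ge2$ there is a mesh of a triangle, with a Dirichlet condition on one side and $n=2^{k+1}-1$, such that $\kappa_*(K)\le10$ and $\kappa_G(K)\ge(k-1)/3$ for the mesh graph $G$.
\item[(b)] Fix any rule that assigns a $4\times4$ Laplacian to each tetrahedron as a function of that tetrahedron alone, and fix $R\ge1$. There is a mesh of three tetrahedra, with Neumann conditions, for which $\kappa_*(K)\le7$ and the rule gives $\kappa(K,\bar K)\ge R/4$.
\end{itemize}
\end{theorem}

\section{The path inequality}\label{sec:path}
This section proves the estimate behind Theorems~\ref{thm:main} and~\ref{thm:tri}. It concerns one vector $x$, and the paths are allowed to depend on $x$.

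\begin{lemma}\label{lem:main}
Let Assumption~$\ref{as:psd}$ hold, let $L\succeq K$ be a Laplacian, and let $x\in\R^n$. Let $\pi_t$ list the local nodes of element $t$ in nondecreasing order of $x^t$. Then
\[
\sum_tP_{\pi_t}(K_t)[x^t]\le\lambda\,L[x].
\]
\end{lemma}
\begin{proof}
Call an open interval between consecutive distinct entries of $x$ a \emph{gap}. There are fewer than $n$ gaps. For $s\in\R$ and $r>0$, let $J_{s,r}$ be the part of $[s,s+r]$ covered by gaps whose length lies between $r/(7n)$ and $7r$. Define $y^{s,r}\in\R^n$ by
\[
y^{s,r}_i=\bigl|J_{s,r}\cap(-\infty,x_i]\bigr| .
\]
We integrate the inequality $K[y^{s,r}]\le L[y^{s,r}]$ against $d\nu=r^{-2}\,ds\,dr$.

First consider $L$. A point $v$ of a gap of length $g$ lies in $J_{s,r}$ exactly when $v-r\le s\le v$ and $g/7\le r\le7ng$. This set of parameters has $\nu$-measure $\ln(49n)$. If $I$ is the interval between $x_i$ and $x_j$, then
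\[
\int(y_i^{s,r}-y_j^{s,r})^2\,d\nu\le|I|\int|J_{s,r}\cap I|\,d\nu=|I|^2\ln(49n).
\]
The weights of $L$ are nonnegative, so
\begin{equation}\label{eq:up}
\int L[y^{s,r}]\,d\nu\le\ln(49n)\,L[x].
\end{equation}

Now fix an element $t$ with $\pi_t=(i_1,\ldots,i_l)$, and let $I_a=[x^t_{i_a},x^t_{i_{a+1}}]$. Let $\Omega_a$ be the set of $(s,r)$ with $[s,s+r]\subset I_a$ and $r\ge|I_a|/7$. These sets are disjoint for different $a$.

Suppose $(s,r)\in\Omega_a$. Every gap that meets $[s,s+r]$ lies in $I_a$, so its length is at most $7r$. The gaps shorter than $r/(7n)$ have total length at most $r/7$. Hence $|J_{s,r}|\ge6r/7$. On element $t$, the vector $y^{s,r}$ equals $0$ on $S_a$ and $|J_{s,r}|$ elsewhere. Since $K_t\one=0$, its element energy is $|J_{s,r}|^2K_t[\one_{S_a}]$. Moreover,
\[
\int_{\Omega_a}|J_{s,r}|^2\,d\nu\ge\Bigl(\frac67\Bigr)^2\int_{|I_a|/7}^{|I_a|}(|I_a|-r)\,dr
=\frac12\Bigl(\frac67\Bigr)^4|I_a|^2\ge\frac{|I_a|^2}4 .
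\]
Outside the sets $\Omega_a$ the element energy is nonnegative. Summing over $a$ and $t$ gives
\[
\int K[y^{s,r}]\,d\nu\ge\frac14\sum_tP_{\pi_t}(K_t)[x^t].
\]
Together with \eqref{eq:up}, this proves the lemma.
\end{proof}

\section{Choosing the paths}\label{sec:choose}
We now prove Theorem~\ref{thm:main} by finding one mixture of paths that serves all vectors.

Fix a matrix $X$ with $n$ rows, and let $c_t=\min_\pi P_\pi(K_t)[X^t]$. Put $x=Xg$, where $g$ is a standard Gaussian vector. For any pair $e$, the probability that $|x_e|<l^{-2}\|X_e\|$ is at most $l^{-2}$. An element has fewer than $l^2/2$ pairs. So, with probability at least $1/2$, this happens for no pair of element $t$, and then $P_\pi(K_t)[x^t]\ge l^{-4}c_t$ for every $\pi$. Taking expectations in Lemma~\ref{lem:main} gives
\begin{equation}\label{eq:vec}
\sum_tc_t\le2l^4\lambda\,L[X].
\end{equation}

Let $\mathcal C$ be the set of assemblies of matrices $P_t$, where each $P_t$ lies in the convex hull of the matrices $P_\pi(K_t)$. This set is compact and convex. Let $Z=XX^T$ range over the SPSD matrices of trace one. By the minimax theorem and \eqref{eq:vec},
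\[
\min_{P\in\mathcal C}\max_Z\tr Z(P-2l^4\lambda L)=\max_Z\min_{P\in\mathcal C}\tr Z(P-2l^4\lambda L)\le0 .
\]
Thus some $P\in\mathcal C$ satisfies $P\preceq2l^4\lambda L$. Set $\bar K_t=(l-1)P_t$. Lemma~\ref{lem:path} gives $\bar K_t\succeq K_t$, which proves the first assertion. For the second, choose $L$ with $K\preceq L\preceq\kappa_*(K)K$. This completes the proof of Theorem~\ref{thm:main}.

The splitting lemma of support theory \cite{BH} gives $\kappa_*(K)\le\max_t\kappa_*(K_t)$. We obtain a converse in which the maximum becomes a mean.

\begin{corollary}\label{cor:mean}
Consider linear simplicial elements in $\R^d$ with scalar conductivity and no Dirichlet nodes. Let $\mu_t$ be the integral of $\theta$ over element $t$. Then
\[
\frac{\sum_t\mu_t\,\kappa_*(K_t)}{\sum_t\mu_t}\le2d(d+1)^5\lambda\,\kappa_*(K).
\]
\end{corollary}
\begin{proof}
Let the rows of $X$ be the coordinates of the nodes. Then $(X^t)^TK_tX^t=\mu_tI$, and every local vector has the form $X^tv+c\one$. Take $\bar K_t$ from Theorem~\ref{thm:main} with an optimal $L$. Bounding the largest eigenvalue of $(X^t)^T\bar K_tX^t$ by its trace, we find
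\[
K_t\preceq\bar K_t\preceq\mu_t^{-1}\bar K_t[X^t]\,K_t .
\]
Hence $\sum_t\mu_t\kappa_*(K_t)\le\bar K[X]\le2(d+1)^5\lambda\,\kappa_*(K)K[X]$. Finally, $K[X]=d\sum_t\mu_t$.
\end{proof}

\section{Triangular elements}\label{sec:tri}
This section proves Theorem~\ref{thm:tri}. The point is that $\bar K_t$ lies below a constant multiple of \emph{every} path Laplacian of $K_t$. Lemma~\ref{lem:main} then applies to every $x$, and no choice of paths is needed.

For (a), the matrix \eqref{eq:star} is the path Laplacian with node $3$ in the middle, so $K_t\preceq2\bar K_t$. Since $(u_2-u_3)^2\le2(u_2-u_1)^2+2(u_1-u_3)^2$, we have
\[
\bar K_t[u]\le3\bigl(d_3(u_3-u_1)^2+d_2(u_2-u_1)^2\bigr).
\]
The right side is three times the path Laplacian with node $1$ in the middle. The same argument applies to node $2$. Lemma~\ref{lem:main} now gives $\bar K\preceq3\lambda L$, proving (a).

For (b), fix an ordering $\pi$. Each edge of the path between $i$ and $j$ has weight at least the number $w_{ij}$ of \eqref{eq:cut}. By Cauchy--Schwarz, $w_{ij}(u_i-u_j)^2\le(l-1)P_\pi(K_t)[u]$. Hence $\bar K_t\preceq l^3P_\pi(K_t)$, and $\bar K\preceq l^3\lambda L$ for every Laplacian $L\succeq K$. The next lemma gives the other inequality and completes the proof.

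\begin{lemma}
Under Assumption~$\ref{as:tri}$, the weights \eqref{eq:cut} satisfy $K_t\preceq c\bar K_t$, where $c$ depends only on $p$.
\end{lemma}
\begin{proof}
Implied constants in this proof depend only on $p$. Let $z_1,z_2,z_3$ be the barycentric coordinates, let $|t|$ be the area, and put $g_i=|t|^{1/2}\theta^{1/2}\nabla z_i$ and $d_i=\|g_i\|^2$. Number the vertices so that $d_1\le d_2\le d_3$. Since $g_1+g_2+g_3=0$, the number $\tau=g_1\cdot g_2/d_2$ lies in $[-1/2,1]$.

Let $U(z_1,z_2)$ be the polynomial with nodal values $u$, and let $\langle\cdot\rangle$ denote the mean over the triangle. Then $K_t[u]=\langle\|g_1\partial_1U+g_2\partial_2U\|^2\rangle$, so
\begin{equation}\label{eq:two}
d_2\langle(\tau\partial_1U+\partial_2U)^2\rangle\le K_t[u]\le2d_1\langle(\partial_1U)^2\rangle+2d_2\langle(\partial_2U)^2\rangle .
\end{equation}
Divide the nodes into $p+1$ \emph{rows} according to the value of $z_1$. If $u$ is constant on each row, then $U$ is a polynomial in $z_1$ and $\partial_2U=0$. Comparing null spaces of fixed quadratic forms, we deduce from \eqref{eq:two} that
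\[
K_t[u]\lesssim d_1\sum_{i,j}(u_i-u_j)^2+d_2\sum_{i,j\text{ in one row}}(u_i-u_j)^2 .
\]
It therefore suffices to show that $K_t[\one_S]\gtrsim d_1$ if $S$ is a nonempty proper union of rows, and that $K_t[\one_S]\gtrsim d_2$ if $S$ splits a row. In the first case $K_t[\one_S]=d_1\langle(\partial_1U)^2\rangle$, where $U$ is one of finitely many nonconstant polynomials in $z_1$.

In the second case, by \eqref{eq:two} and compactness, we need only show that $\tau\partial_1U+\partial_2U\not\equiv0$ for each $\tau\in[-1/2,1]$. Otherwise $U=q(z_1-\tau z_2)$ with $\deg q\le p$. We cannot have $\tau=0$, because $S$ splits a row. So $z_1-\tau z_2$ takes three distinct values at the vertices. Along the two sides through the vertex with the middle value, it takes $2p+1$ distinct values at nodes. The polynomial $q(q-1)$ vanishes at all of them and has degree at most $2p$. Hence $q$ is constant, a contradiction.
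\end{proof}

Part (a) gives a geometric form of Corollary~\ref{cor:mean} in the plane. In the setting of that corollary, let $\gamma_t$ be the largest angle of triangle $t$. The star \eqref{eq:star} satisfies $\bar K_t[X^t]=2\mu_t/\sin^2\gamma_t$ and $K_t\succeq(1-|\cos\gamma_t|)\bar K_t$. Therefore
\[
\frac1{3\lambda}\cdot\frac{\sum_t\mu_t/\sin^2\gamma_t}{\sum_t\mu_t}\le\kappa_*(K)\le\max_t\frac4{\sin^2\gamma_t}.
\]

\section{Two lower bounds}\label{sec:lower}
We now construct the meshes of Theorem~\ref{thm:lower}.

\subsection{A mesh that needs fill}
Let $N=2^k$, and let $M>N^2$ be large. Put $P_i=(i,i^2)$ for $0\le i\le N$ and $O=(0,-M)$. The domain is the triangle $OP_0P_N$, with the Dirichlet condition on $OP_0$. Cut it into the triangles $OP_iP_{i+1}$ and the triangles $T_I=P_aP_cP_b$. Here $I=[a,b]$ ranges over the dyadic subintervals of $[0,N]$ of length at least $2$, and $c$ is the midpoint of $I$.

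For each such $I\ne[0,N]$, add a node $Q_I$ inside the triangle of the parent interval. Place it on the perpendicular bisector of $P_aP_b$, at distance $\|P_a-P_b\|\,|I|/(4M)$ from that side. If $I=[a,b]$ has length at least $4$ and halves $I'=[a,c]$ and $I''=[c,b]$, replace $T_I$ by the five triangles
\[
P_aQ_{I'}P_c,\quad P_cQ_{I''}P_b,\quad Q_{I'}P_cQ_{I''},\quad P_aQ_{I'}Q_{I''},\quad P_aQ_{I''}P_b .
\]
For large $M$ this is a conforming mesh whose graph $G$ does not depend on $M$. After $O$ and $P_0$ are merged there are $2N-1$ nodes.

Write $u_i$ and $u_I$ for the values at $P_i$ and $Q_I$, and let $M\to\infty$. The triangle $OP_iP_{i+1}$ has area $M/2+O(1)$, and the gradient on it tends to $(u_{i+1}-u_i,0)$. The flat triangle $P_aQ_IP_b$ has energy $(2M/|I|)(u_I-(u_a+u_b)/2)^2+O(1/M)$. All other triangles have nondegenerate limits. Hence $2K/M$ tends to the matrix
\[
K_\infty[u]=D[u]+\sum_I\frac4{|I|}\Bigl(u_I-\frac{u_a+u_b}2\Bigr)^2,\qquad D[u]=\sum_i(u_{i+1}-u_i)^2,
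\]
where the sum runs over $2\le|I|\le N/2$. The null space of $K_\infty$ consists of the constants, so we may fix $M$ with $\kappa(K,K_\infty)\le10/9$.

Bessel's inequality for the Haar system, applied to the sequence $u_{i+1}-u_i$, reads
\[
\sum_I\frac4{|I|}\Bigl(u_c-\frac{u_a+u_b}2\Bigr)^2\le D[u].
\]
Define the Laplacian $L[u]=D[u]+\sum_I(4/|I|)(u_I-u_c)^2$, whose graph is a tree. Then $K_\infty\preceq3L$ and $L\preceq3K_\infty$. Thus $\kappa_*(K)\le10$.

Now let $\bar K\succeq K_\infty$ be a Laplacian on $G$. The edges at $Q_I$ have total weight at least $4/|I|$. Define $x$ by $x_i=i$ and $x_I=c$, so that $K_\infty[x]=N$. The value of $x$ at each mesh neighbor of $Q_I$ differs from $x_I$ by at least $|I|/2$. (The same is true at the ground, so enlarging the diagonal would not help.) Each edge is counted at most twice, so
\[
\bar K[x]\ge\frac12\sum_I\frac4{|I|}\cdot\frac{|I|^2}4=\frac{(k-1)N}2 .
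\]
Hence $\kappa_G(K_\infty)\ge(k-1)/2$, and part (a) follows.

\subsection{A sliver that needs its neighbors}
Take the points
\[
o=(0,0,0),\quad a=(1,0,0),\quad b=(0,1,0),\quad c=(1,1,-R^{-2}),
\]
together with $e=(0,0,R)$ and $f=(0,-R,0)$. The elements are $oabc$, $oabe$ and $oafe$. With the normalization $u_o=0$,
\[
6K[u]=R^2(u_a+u_b-u_c)^2+R^2u_a^2+(R+R^{-2})(u_a^2+u_b^2)+(1+R^{-1})u_e^2+u_f^2 .
\]
Replacing the first term by $R^2(u_b-u_c)^2$ gives a Laplacian. The form $(\alpha+\beta)^2+\alpha^2$ has eigenvalues $(3\pm\sqrt5)/2$, so $\kappa_*(K)\le7$.

Let $B$ be the Laplacian that the rule assigns to $oabc$. Node $c$ lies in no other element, so we may assume $B[\one_{\{c\}}]>0$. We have $K[\one_{\{c\}}]=R^2/6$ and $K[\one_{\{b,c\}}]\le R/3$. Therefore
\[
\kappa(K,\bar K)\ge\frac R2\cdot\frac{B[\one_{\{b,c\}}]}{B[\one_{\{c\}}]} .
\]
The reflection exchanging $a$ and $b$ produces a second mesh containing the same tetrahedron $oabc$. For that mesh the bound holds with $\{a,c\}$ in place of $\{b,c\}$. Every edge at $c$ is cut by at least one of these two sets, so $B[\one_{\{a,c\}}]+B[\one_{\{b,c\}}]\ge B[\one_{\{c\}}]$. One of the two meshes thus has $\kappa(K,\bar K)\ge R/4$. This proves part (b).

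\section{Matrices without element structure}\label{sec:general}
A matrix need not be a sum of small SPSD pieces. In this section $K$ is any $n\times n$ SPSD matrix with $K\one=0$, and $G$ is the graph of its nonzero off-diagonal entries. Positive definite matrices are included by adjoining a ground, since edges to the ground alter only the diagonal.

\begin{theorem}\label{thm:general}
There are absolute constants $C,c_0>0$ with the following properties.
\begin{itemize}
\item[(a)] If $\kappa_*(K)\le\kappa$ and $2\le\kappa\le n$, then $\kappa_G(K)\le\exp\bigl(C\sqrt{\ln n\,\ln\kappa}\bigr)$.
\item[(b)] If $n\ge4^5$ is a power of $4$ and $2\le\kappa\le n^{c_0}$, then some $K$ has $\kappa_*(K)\le C\kappa$ and $\kappa_G(K)\ge C^{-1}\exp\bigl(\sqrt{\ln n\,\ln\kappa}\bigr)$.
\end{itemize}
\end{theorem}

\subsection{The upper bound}
Fix a Laplacian $L$, with weights $w_e$, such that $K\preceq L\preceq\kappa K$. Put $H=\sqrt{\ln n\ln\kappa}$, so that $\kappa\le e^H\le n$. For a vector or matrix $X$, define the truncated energy
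\[
E_X(r)=\sum_ew_e\min(\|X_e\|,r)^2 .
\]
We must pass from information on the edges of $G$ to information on the edges of $L$. The first lemma does so with a form of Bernstein's inequality for band-limited functions.

\begin{lemma}\label{lem:step}
Let $y$ be a vector and $Z$ a matrix with $|y_e|\le\|Z_e\|_\infty+\delta$ for all $e\in G$. If $0<\delta\le\rho\le r$, then
\[
E_y(r)\le C_1\kappa\bigl(E_y(\rho)+(r/\rho)^2E_Z(\rho)\bigr),
\]
where $C_1\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
Fix a smooth even $\psi\ge0$ supported in $[-1/2,1/2]$ with $\int\psi^2=1$, and put $\chi=\psi*\psi$. Then $\chi$ is a positive definite function that takes values in $[0,1]$, vanishes outside $[-1,1]$, and satisfies $1-\chi(t)\le Ct^2$. Set $k_{ij}=\prod_\nu\chi((Z_{i\nu}-Z_{j\nu})/\rho)$, where $\nu$ runs over the columns of $Z$. Define
\[
P=\sum_ew_e(1-k_e)\le C\rho^{-2}E_Z(\rho),\qquad F(\xi)=\sum_ew_e(1-\cos\xi y_e),
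\]
and for $A\in\{K,L\}$ define
\[
\Psi_A(\xi)=\sum_{i,j}A_{ij}k_{ij}\cos\xi(y_i-y_j).
\]
The matrix with entries $k_{ij}\cos\xi(y_i-y_j)$ is SPSD by the Schur product theorem. Hence $0\le\Psi_K\le\Psi_L\le\kappa\Psi_K$. Also $\Psi_L=2\sum_ew_e(1-k_e\cos\xi y_e)$, so $|\Psi_L-2F|\le2P$. It follows that $\Psi_K(0)\le2P$ and
\begin{equation}\label{eq:growth}
0\le\Psi_K(\xi)\le2P+4\max(\rho^{-2},\xi^2)\,E_y(\rho)\quad\text{for all }\xi.
\end{equation}

If $K_{ij}k_{ij}\ne0$, then $|y_i-y_j|\le\rho+\delta\le2\rho$. So all frequencies of $\Psi_K$ lie in $[-2\rho,2\rho]$. Fix a Schwartz function $h$ with $\int h(t)e^{-i\omega t}dt=1$ for $|\omega|\le2$. Checking one frequency at a time, we find
\[
\Psi_K''(\xi)=\rho^2\int\Psi_K(\xi-t/\rho)\,h''(t)\,dt .
\]
By \eqref{eq:growth}, $|\Psi_K''(\xi)|\le C(\rho^2P+E_y(\rho))$ for $|\xi|\le1/\rho$. Since $\Psi_K$ is even, Taylor's theorem gives, in the same range,
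\[
F(\xi)\le P+\tfrac12\kappa\Psi_K(\xi)\le C\kappa\bigl(P+\xi^2E_y(\rho)\bigr).
\]
Average this over $0\le\xi\le1/r$. Because $1-(\sin t)/t\ge\min(1,t^2)/7$, the mean of $F$ is at least $E_y(r)/(7r^2)$. The lemma follows.
\end{proof}

The second lemma iterates this estimate. To avoid any dependence on the range of the weights, we treat one range of weights at a time.

\begin{lemma}\label{lem:iterate}
If $|y_e|\le\|Z_e\|_\infty$ for all $e\in G$, then $L[y]\le e^{CH}L[Z]$.
\end{lemma}
\begin{proof}
We may assume $L[Z]\le L[y]=1$. Let $J=\lceil\sqrt{\ln n/\ln\kappa}\,\rceil$. Since $2\le\kappa\le n$, there is an absolute integer $a\ge1$ with $(C_1\kappa)^J\le e^{aH}\le n^a$. Put $b=a+17$ and $c=a+b+6$.

Given a vector $v$ with $L[v]\le1$ and a threshold $W$, let $U$ be the union of the intervals between $v_i$ and $v_j$ over all pairs with $w_{ij}\ge W$. By Cauchy--Schwarz, $|U|\le nW^{-1/2}$. Apply to each entry of $v$ a function with slope $0$ on $U$ and slope $1$ elsewhere. We call the result $\tilde v$ the \emph{flattening} of $v$ at $W$. It satisfies
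\[
\tilde v_e=0\ \text{ if }w_e\ge W,\qquad |v_e|-nW^{-1/2}\le|\tilde v_e|\le|v_e|\ \text{ for all pairs }e .
\]

For each integer $j$, let $\mathcal E_j=\{e:n^j\le w_e<n^{j+1}\}$. Fix a nonempty $\mathcal E_j$, and put $r=n^{-j/2}$ and $\delta=rn^{1-b/2}$. Flatten $y$ at $n^{j+9}$ and each column of $Z$ at $n^{j+b}$. Then $|\tilde y_e|\le\|\tilde Z_e\|_\infty+\delta$ on $G$.

Apply Lemma~\ref{lem:step} $J$ times, passing from $\delta$ to $r$ by equal ratios. The square of this ratio is at most $n^{b/J}\le e^{bH}$, so
\begin{equation}\label{eq:iter}
E_{\tilde y}(r)\le e^{aH}\bigl(E_{\tilde y}(\delta)+2e^{bH}E_{\tilde Z}(r)\bigr).
\end{equation}
There are fewer than $n^2/2$ pairs, and $|y_e|\le r$ on $\mathcal E_j$. Hence
\begin{align*}
\sum_{e\in\mathcal E_j}w_ey_e^2&\le2E_{\tilde y}(r)+n^{-4},\\
E_{\tilde y}(\delta)&\le\tfrac12n^2\,n^{j+9}\delta^2=\tfrac12n^{-a-4},\\
E_{\tilde Z}(r)&\le\Sigma_j+\tfrac12n^{2-c},
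\end{align*}
where $\Sigma_j$ is the sum of $w_e\|Z_e\|^2$ over the pairs with $n^{j-c}\le w_e<n^{j+b}$. Combining these bounds with \eqref{eq:iter} and $e^H\le n$ gives
\[
\sum_{e\in\mathcal E_j}w_ey_e^2\le4n^{-4}+4e^{(a+b)H}\Sigma_j .
\]
Fewer than $n^2/2$ of the sets $\mathcal E_j$ are nonempty, and each pair occurs in at most $b+c$ of the sums $\Sigma_j$. Summing over $j$, we obtain
\[
1\le\tfrac12+4(b+c)e^{(a+b)H}L[Z].
\]
Since $H\ge\ln2$, this proves the lemma.
\end{proof}

To prove Theorem~\ref{thm:general}(a), suppose $\|Y_e\|\le\|X_e\|$ on $G$. The Johnson--Lindenstrauss lemma \cite{JL} states that any $n$ Euclidean points can be mapped into $\R^D$, with $D=O(\log n)$, so that every distance is multiplied by a factor in $[1,2]$. Let $X'$ and $Y'$ be such images of $X$ and $Y$, and put $Z=2\sqrt D\,X'$. Each column $y$ of $Y'$ satisfies $|y_e|\le\|Z_e\|_\infty$ on $G$. By Lemma~\ref{lem:iterate},
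\[
K[Y]\le L[Y']\le De^{CH}L[Z]\le16D^2e^{CH}\kappa\,K[X].
\]
The factor $16D^2\kappa$ is $e^{O(H)}$. Lemma~\ref{lem:dual} completes the proof.

\subsection{The lower bound}
We construct a matrix on a two-dimensional grid that is much stiffer vertically than horizontally at low frequencies. Apart from nearest neighbors, however, it couples only nodes whose horizontal separation is at least their vertical separation. No Laplacian can have both properties.

Write $n=N^2$ with $N=2^{q+4}$. A translation-invariant matrix on $(\mathbb Z/N\mathbb Z)^2$ is specified by its symbol. Its eigenvalues are the values of the symbol at the points $(\eta,\xi)\in(-\pi,\pi]^2$ whose coordinates are multiples of $t_0=2\pi/N$.

Let $0<\alpha\le1$, $B_k=2^{\alpha k}$, and $\beta_k=B_k-B_{k-1}\le\alpha B_k$. Define
\[
s(t)=1-\cos t,\qquad F_k(t)=\Bigl(\frac{\sin 2^{k-1}t}{2^k\sin(t/2)}\Bigr)^2,\qquad
\Phi_k=\cos(2^{k+1}\eta)F_k(\eta)F_k(\xi).
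\]
Let $K$ and $L$ have the symbols
\begin{align*}
\hat K&=s(\eta)+s(\xi)\Bigl(1+\sum_{k=1}^q\beta_k\Phi_k\Bigr),\\
\hat L&=s(\eta)+s(\xi)+\sum_{k=1}^q\beta_k4^{-k}s(2^k\xi).
\end{align*}
Then $L$ is a Laplacian. Since $F_k$ is a normalized Fej\'er kernel, $\Phi_k$ is a convex combination of exponentials $e^{i(j_1\eta+j_2\xi)}$ with $|j_2|<2^k<|j_1|<3\cdot2^k$. Hence $K$ has diagonal entries $2$, and every edge of $G$ has offset $(0,\pm1)$ or an offset with $|j_2|\le|j_1|\le N/4$.

We first estimate the symbols. For $0\le\rho\le\pi$, let $j(\rho)$ be the largest integer $j\le q$ with $2^j\rho\le\pi$. Put $\rho=\max(|\eta|,|\xi|)$ and $j=j(\rho)$. For $k\le j$ we have $|1-\Phi_k|\le C4^k\rho^2\le C4^{k-j}$. For $j<k\le q$ we have $|\Phi_k|\le\pi^24^{-k}\rho^{-2}\le C4^{j-k}$. Consequently
\begin{equation}\label{eq:symbol}
\Bigl|1+\sum_k\beta_k\Phi_k-B_j\Bigr|\le C\alpha\sum_kB_k4^{-|k-j|}\le\frac{B_j}2,
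\end{equation}
provided that $\alpha$ is at most an absolute constant $\alpha_0\le1$. In particular $K$ is SPSD.

Similarly, $4^{-k}s(2^k\xi)$ is comparable to $\xi^2$ for $k\le j(|\xi|)$ and is at most $C4^{j(|\xi|)-k}\xi^2$ for larger $k\le q$. With absolute constants, then,
\[
\hat K\asymp\eta^2+\xi^2B_{j(\rho)},\qquad \hat L\asymp\eta^2+\xi^2B_{j(|\xi|)} .
\]
Thus $\hat K\le C\hat L$. For the reverse inequality let $T=B_q^{1/2}$. If $|\eta|\ge T|\xi|$, then $\xi^2B_{j(|\xi|)}\le\eta^2$. Otherwise $\rho\le T|\xi|$, and $B_{j(|\xi|)}\le2T^\alpha B_{j(\rho)}$. In both cases $\hat L\le CT^\alpha\hat K$, so
\[
\kappa_*(K)\le CT^\alpha\le Cn^{\alpha^2/4}.
\]

Now let $\bar K$ be a Laplacian on $G$ with $K\preceq\bar K\preceq\Gamma K$. Assign to node $(i_1,i_2)$ the points $X_i=(\cos t_0i_1,\sin t_0i_1)$ and $Y_i=(\cos t_0i_2,\sin t_0i_2)$. Then $K[X]=ns(t_0)$, and \eqref{eq:symbol} gives $K[Y]\ge ns(t_0)B_q/2$.

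The edges of offset $(0,\pm1)$ have $\|Y_e\|^2=2s(t_0)$, and their total weight is at most $\tr(\bar K)/2\le\Gamma n$. All other edges of $G$ have $\|Y_e\|\le\|X_e\|$. Hence
\[
K[Y]\le\bar K[Y]\le\bar K[X]+2\Gamma ns(t_0)\le3\Gamma ns(t_0).
\]
It follows that $\Gamma\ge B_q/6\ge n^{\alpha/2}/96$. Taking $\alpha=2\sqrt{\ln\kappa/\ln n}$ and $c_0=\alpha_0^2/4$ proves Theorem~\ref{thm:general}(b).

\section{Consequences for preconditioning}
In either case of Theorem~\ref{thm:tri}, with $p$ fixed, $\bar K$ is formed deterministically in $O(m)$ operations during assembly. Spielman and Teng \cite{ST} give a randomized construction of an operator within a constant factor of the pseudoinverse of a Laplacian with $O(m)$ edges. It can be built and applied in $m\log^{O(1)}n$ operations. Preconditioned conjugate gradients then reduces the energy-norm error by a factor $\epsilon$ in
\[
m\,\sqrt{\kappa_*(K)}\;\log^{O(1)}n\;\log(1/\epsilon)
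\]
operations in exact arithmetic. The standard iteration bound is within $O(\sqrt{\log n})$ of that for the best Laplacian, dense or sparse. The same theorem estimates $\kappa_*(K)$ within $O(\log n)$ by the single generalized eigenvalue $\sigma(\bar K,K)$. One vector with a large Rayleigh quotient therefore certifies that no Laplacian approximates $K$ well.

For other elements of fixed size, Theorem~\ref{thm:main} shows that an optimization method such as that of \cite{JLM} may be confined to the $O(m)$ mesh edges at the cost of a factor $O(\log n)$. For tetrahedra, Theorem~\ref{thm:lower}(b) shows that the weights must depend on more than one element.

\section{Open questions}
We have regarded $l$ as a constant. Four of the five powers of $l$ in Theorem~\ref{thm:main} come from the Gaussian projection, and we do not expect them to be necessary. The correct dependence would matter for high-order elements and for substructuring.

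The matrices in Theorem~\ref{thm:general}(b) have many nonzero entries per row. We do not know the worst loss for matrices that have boundedly many entries per row but no splitting into small SPSD pieces.

Finally, Theorem~\ref{thm:lower}(b) excludes only rules that see a single tetrahedron. It would be useful to have a combinatorial procedure that chooses the paths in three dimensions from the whole mesh, without solving a semidefinite program.

\end{document}
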